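\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Bin}{\mathrm{Bin}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bfseries Shrinkage cannot hide a leaked label, but rounding can:\\
blind leakage detection from the digits of model predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An auditor who holds only predictions and outcomes can recognize a leaked near-label
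by a run of cases at the top of the ranking. Jacobs, who proposed this test, observed
that regularization can push the leaked rows into the bulk, where the test misses them.
We ask whether they are then hidden from every test. For logistic models on features
recorded to finite precision, the answer depends on how many bits of each prediction
are published. With exact predictions, shrinkage does not hide the leak. At all but
countably many points of the lasso, ridge or elastic-net path, either the leaked flag is
dropped or no flagged row has log-odds in the rational affine span of those of the
controls. Counting such rows gives a test that has a sharp finite-sample null bound and
is unchanged by Platt scaling. At finite precision, with slightly perturbed
coefficients, there is a sharp threshold at the entropy of one record. Below it the
trailing digits add nothing, and above it the predictions can stand in for the feature
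table. We also give a polynomial-time test that is valid for all honest models. For $d$
features occupying $H_0$ bits, it succeeds on every design, and for all but a small set
of values of the leaked coefficient, from $H_0+O(d^2+d\sqrt{H_0})$ bits. This precision
is optimal to first order when $d\to\infty$ and $d^2=o(H_0)$.
\end{abstract}

\section{Introduction}

A model leaks when it uses information that would not exist at prediction time
\cite{kaufman}, and such leaks account for many irreproducible results \cite{kapoor}.
Jacobs \cite{jacobs} studied what predictions and outcomes alone reveal about them. An
exactly calibrated leak has the output law of some honest model, so some assumption is
needed. His positive result assumes only that baseline information does not determine
the outcome. If honest risks are at most $M<1$, the top $k$ rows are all cases with
probability at most $M^k$, and a long \emph{spike} of cases certifies leakage. He also
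reports that strong regularization can turn the spike into a broad lift, and lists this
as a limitation of the method. Since penalized regression is routine, this can happen
without any intent to conceal.

Work on privacy and cryptanalysis suggests a place to look for the missing signal.
Numbers published to many digits can reveal the discrete data behind them. Examples
include subset sums \cite{lo,frieze}, discrete regression coefficients \cite{gkz}, test
labels \cite{aggarwal}, and the genotypes behind a polygenic score \cite{nikitin}. In
these problems the weights are known or chosen. When both weights and data are unknown,
Nguyen and Stern \cite{ns} recover them from short integer relations among the outputs.
Notarnicola and Wiese \cite{nw} analyze this approach modulo a large integer. For $d$
hidden features of size $B$, their proved guarantee needs on the order of $d^2\log B$
bits, while their heuristic analysis predicts a leading term near $d\log B$. These works
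aim at reconstruction under a generative model. An audit must also control false
accusations against honest models of every kind. Exact ties among predictions offer one
assumption-free route, but methods based on ties need about as many rows as the square
root of the number of possible records \cite{leebarber}.

Our question is therefore: \emph{once shrinkage has removed the spike, can a leaked
near-label still be certified from the output, under the same risk bound and nothing
more?} We show that it can, and we determine how many digits this takes.

\paragraph{Contributions.}
(i) An impossibility theorem below the entropy of a record, with a large leak that no
valid test detects (Section~\ref{sec:round}). (ii) An arithmetic version of the spike, its
sharp null bound, and a proof that it survives along the regularization path
(Section~\ref{sec:shrink}). (iii) A sharp precision threshold and the resulting trichotomy
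(Section~\ref{sec:tri}). (iv) A polynomial-time test with a guarantee for every design
(Sections~\ref{sec:methods} and~\ref{sec:results}). For this testing problem it provably
reaches the leading term $d\log B$, and we prove a matching lower bound.

\section{Framework}

\paragraph{Setup.}
Row $i\le n$ has an outcome $y_i\in\{0,1\}$ (control or case) and a \emph{record}
$w_i=(x_i,z_i)$. Here $z_i\in\{0,1\}$ is a flag, and $x_i$ lies in
$\mathcal X=\prod_{j=1}^d\{0,\dots,B_j-1\}$ with $B_j\ge2$. Any bounded measurement
recorded to fixed precision has this form after a change of units. The \emph{record
length} is $H_0=\sum_j\log_2B_j$. The flag is a \emph{near-label} if every flagged row is
a case. The model under suspicion has log-odds
\begin{equation}\label{eq:model}
s_i=\operatorname{logit}\hat p_i=s(w_i),\qquad s(x,z)=\beta_0+\beta\cdot x+\gamma z .
\end{equation}
Platt scaling \cite{platt}, a nonconstant affine map of the log-odds, preserves this form.
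The \emph{$b$-bit file} is the list $t_i=\lfloor2^bs_i\rfloor$. The auditor sees the file
and the outcomes, but neither the records nor the coefficients
$\theta=(\beta_0,\beta,\gamma)$.

\paragraph{Valid tests.}
Fix $M\in(0,1)$. An \emph{honest world} is a joint law of baseline information $G$ and
outcomes in which, given $G$, the $y_i$ are independent with means at most $M$. An array,
such as a file or a table of records, is \emph{legitimate} if it is independent of the
outcomes given $G$. A test is \emph{valid at level $\alpha$} if it returns \textsc{leaky}
with probability at most $\alpha$ for every legitimate array in every honest world. Thus
validity covers any model trained on separate data and applied to baseline features. We
use \eqref{eq:model} only to study power.

\paragraph{Perturbed coefficients.}
Special coefficients, such as integers, put no information in the trailing digits. Some of
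our results exclude them by a small perturbation. In a \emph{jittered model} the pairs
$(w_i,y_i)$ are i.i.d., and each coefficient is a fixed number plus independent noise
with density $(1-|\xi|/\tau)_+/\tau$. The noise is drawn once, independently of the rows,
and $\tau\le1$ is a power of two. We fix an integer $R$ with $|s(w)|<R$ for all
$w\in\mathcal X\times\{0,1\}$ and all values of the noise, and write
$\imath(w)=-\log_2\Prob(w_1=w)$.

Let $\Pi_b(\alpha)$ be the supremum of the power of valid level-$\alpha$ tests on the
$b$-bit file. Let $\Pi_{\rm tab}(\alpha)$ be the same supremum for tests that see the
table $(w_i)$. These tests may depend on the law of the rows and the law of $\theta$, but
not on the realized $\theta$. Since bits can be discarded, $\Pi_b$ is nondecreasing in $b$.

\section{What rounding hides}\label{sec:round}

Until the precision reaches the information content of a record, the trailing digits
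behave like coin flips.

\begin{theorem}[Uninformative digits]\label{thm:noise}
In a jittered model, for all integers $b\ge a\ge\log_2(1/\tau)$ and all real $h$,
\[
\Pi_b(\alpha)\le\Pi_a(\alpha)+n\,\Prob\{\imath(w_1)<h\}
+n\sqrt{R\,\big(2^{b-h}+2^{-a}\tau^{-2}\big)} .
\]
\end{theorem}

The proof is a two-scale form of the collision argument behind the leftover hash lemma
\cite{ill}. The theorem leaves open what the leading digits reveal. The next example
shows that they may reveal nothing, even when the leak is large.

\begin{example}\label{ex}
Take $d,B\ge2$ and a power of two $\tau\le1$, and put $L=4/\tau$. Let
$x_1,\dots,x_{d-1}$ be uniform on $\{0,\dots,B-1\}$, let $x_d$ be uniform on
$\{0,\dots,L-1\}$, and let $y$ be Bernoulli$(1/10)$, all independent. Set
$z=y\,\mathbf 1\{x_d<L/2\}$. Draw $\beta_0,\dots,\beta_{d-1}$ once, independently and
uniformly from $[0,\tau)$, and take $\beta_d=\tau$ and $\gamma\in[1,2]$. The legitimate
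features are pure noise. When $dB\tau$ is small, the near-label raises the concordance
from $1/2$ to about $1/2+\gamma/8$.
\end{example}

\begin{proposition}[An invisible near-label]\label{prop:invisible}
Let $M\ge1/5$ and $2^{-b}\le\tau$. In Example~\ref{ex}, for every $\gamma\in[1,2]$, each
valid level-$\alpha$ test on the $b$-bit file has power at most
\[
\alpha+n\big(dB\tau/2+2^{(b+1-H_0)/2}\big).
\]
\end{proposition}

Complete proofs of all results are in Appendix~\ref{app}.

\section{What shrinkage cannot hide}\label{sec:shrink}

Suppose now that the log-odds are known exactly. Regard the pairs $(1,s_i)$ as vectors
over $\Q$, and let $r$ be the dimension of their span. Define the \emph{arithmetic spike}
\[
K=\#\big\{i:\ (1,s_i)\notin\operatorname{span}_{\Q}\{(1,s_j):y_j=0\}\big\}.
\]
The ordinary spike counts rows ranked above all controls. The statistic $K$ counts rows
whose log-odds are not rational affine combinations of those of the controls. Both $K$
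and $r$ are invariant under Platt scaling. For $k,r\ge1$ put
\[
\psi_r(k)=\Prob\{\Bin(k+r-1,M)\ge k\},\qquad\text{so that }\psi_1(k)=M^k .
\]

\begin{lemma}[Null bound]\label{lem:null}
For legitimate scores in any honest world,
$\Prob(K\ge k\mid s_1,\dots,s_n)\le\psi_r(k)$. Equality is attained for every $k$ and $r$.
\end{lemma}

So $\psi_r(K)$, with $\psi_r(0)=1$, is a valid $p$-value. Under \eqref{eq:model} we have
$r\le d+2$. With ten features and $M=1/2$, for instance, $K=50$ gives a $p$-value below
$3\times10^{-7}$.

Every flagged row contributes to $K$ if $\gamma$ lies outside the rational span of
$\beta_1,\dots,\beta_d$. Random coefficients have this property, but fitted coefficients
are tied together by the score equations. The next theorem treats the exact penalized
estimator, with no perturbation. Let $\ell$ be the logistic loss on a fixed training set,
and for $\lambda>0$ let
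\[
\hat\theta(\lambda)=\arg\min_\theta\Big\{\ell(\theta)
+\lambda\sum_j\big(\kappa_j|\theta_j|+\nu_j\theta_j^2\big)\Big\}.
\]
The weights $\kappa_j,\nu_j\ge0$ are arbitrary, except that those of $\gamma$ are not both
zero. This covers the lasso, ridge and the elastic net, with or without standardization.

\begin{theorem}[Persistence along the regularization path]\label{thm:path}
Suppose that the training set has a flagged row, that its flagged rows are all cases, and
that the loss of its unflagged rows has a unique minimizer in $(\beta_0,\beta)$.
\begin{enumerate}
\item[(a)] For every $v\in\R^d$ and $\bar\lambda<\infty$, only finitely many
$\lambda\in(0,\bar\lambda]$ satisfy $0\ne\hat\gamma(\lambda)=v\cdot\hat\beta(\lambda)$.
\item[(b)] For all but countably many $\lambda$, either $\hat\gamma(\lambda)=0$, or $K$
counts every flagged row of every evaluation set in which the flag is a near-label.
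\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Each piece of the path continues analytically down to $\lambda=0$. There the near-label
causes quasi-complete separation \cite{albert}, so its coefficient diverges while the
others stay bounded. No linear relation between it and the others can then hold on an
interval of penalties, however far that interval lies from zero.
\end{proof}

Some exceptions are unavoidable, since the path of $\hat\gamma$ may cross the path of
another coefficient.

\begin{remark}[No loss of evidence]\label{rem:exact}
Turning a control into a case cannot decrease $K$. Hence $\Prob\{K(y^*)\ge K(y)\}$ is also
a valid $p$-value, where the scores and $y$ are held fixed and $y^*$ is i.i.d.\
Bernoulli$(M)$. Suppose that the $k$ flagged rows are cases and lie outside the span of
the unflagged rows. Suppose also that the controls contain $N$ disjoint sets, each of
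which spans all unflagged rows. Then this $p$-value is at most $M^k+rM^N$. In a large
cohort, $k$ buried rows thus give essentially the same evidence as a visible spike of
length $k$.
\end{remark}

\section{A trichotomy in precision}\label{sec:tri}

The converse to Theorem~\ref{thm:noise} combines two standard tools, typical-set decoding
\cite{han} and a union bound over a finite class of models \cite{occam}. Put
$W=2+\sum_j(B_j-1)$.

\begin{proposition}[Informative digits]\label{prop:decode}
In a jittered model, for all integers $b\ge0$ and all real $h$,
\[
\Pi_b(\alpha)\ge\Pi_{\rm tab}\big(\alpha\,(4RW2^b+1)^{-(d+2)}\big)
-n\,\Prob\{\imath(w_1)>h\}-8n\,2^{h-b}/\tau .
\]
The same holds in Example~\ref{ex} with $\gamma$ uniform on $[1,2]$.
\end{proposition}

\begin{corollary}[Sharp threshold]\label{cor:threshold}
Consider a sequence of jittered models and numbers $H\to\infty$ such that
$\log(nR/\tau)=o(H)$ and $n\,\Prob\{|\imath(w_1)-H|>\epsilon H\}\to0$ for every
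$\epsilon>0$. There are integers $a=o(H)$ such that, for every fixed $\epsilon\in(0,1)$,
\begin{align*}
\Pi_b(\alpha)&\le\Pi_a(\alpha)+o(1)&&\text{if }b\le(1-\epsilon)H,\\
\Pi_b(\alpha)&\ge\Pi_{\rm tab}\big(\alpha2^{-O(dH)}\big)-o(1)&&\text{if }b\ge(1+\epsilon)H.
\end{align*}
In the second regime, for fixed $\alpha$ and $M'>M$, a flag with
$\Prob(y=1\mid z=1)\ge M'$ is certified with probability tending to one from $O(dH)$
flagged rows.
\end{corollary}

The hypotheses hold when the $d$ features are i.i.d.\ with a fixed nondegenerate law and
$n$, $R$, $1/\tau$ are polynomial in $d$. Then $H$ is the Shannon entropy of $x$. Indeed,
Hoeffding's inequality controls the information content of $x$, and the flag adds more
than $t$ bits with probability at most $2^{1-t}$.

The test behind Proposition~\ref{prop:decode} is an exhaustive search. Under a standard
assumption, it cannot in general be made efficient. Say that \emph{subset sum is
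pseudorandom at $b(d)$ bits} if
$(\omega_1,\dots,\omega_{d-1},\sum_j\omega_jx_j\bmod2^b)$ is computationally
indistinguishable from uniform when the $\omega_j$ are uniform residues and the $x_j$ are
fair bits \cite{in}. The polynomial-time attacks known to us need $b\ge d^{2-o(1)}$
\cite{lo,frieze}.

\begin{proposition}[Conditional hardness]\label{prop:hard}
In Example~\ref{ex} take $B=2$, $\tau=2^{-\lceil\sqrt d\rceil}$ and $\gamma$ uniform on
$[1,2]$, so that $H_0\sim d$. Let $M\ge1/5$, and let $n$ and $b\ge d$ be polynomially
bounded in $d$. If subset sum is pseudorandom at $b$ bits, then every valid
polynomial-time test of level $\alpha$ has power at most $\alpha+o(1)$.
\end{proposition}

Table~\ref{tab} collects the three regimes. The last is the subject of the next two
sections.

\begin{table}[ht]
\centering
\caption{What an auditor can do with $b$ bits per prediction.}\label{tab}
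\vspace{0.2cm}
\begin{tabular}{@{}lll@{}}
\toprule
Precision & Status of a shrunken near-label & Result\\
\midrule
$b\le(1-\epsilon)H$ & can be invisible to every valid test
 & Thm.~\ref{thm:noise}, Prop.~\ref{prop:invisible}\\
$b\ge(1+\epsilon)H$ & certifiable, but possibly hard to certify
 & Props.~\ref{prop:decode}, \ref{prop:hard}\\
$b\ge H_0+O(d^2+d\sqrt{H_0})$ & certifiable in polynomial time
 & Thm.~\ref{thm:lll}\\
\bottomrule
\end{tabular}
\end{table}

\section{Methods}\label{sec:methods}

\paragraph{Short relations.}
At finite precision we replace rational dependence by short approximate integer relations,
as in the orthogonal-lattice method \cite{ns}. We do not try to recover the features, and
for that reason we need no assumption on the design. For a set $S$ of rows, define the
lattice
\[
\mathcal L(S)=\Big\{\Big(c,\ \sum_{j\in S}c_jt_j\Big):\ c\in\Z^S,\ \sum_{j\in S}c_j=0\Big\}.
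\]
The LLL algorithm \cite{lll} computes, in polynomial time, a basis $u_1,u_2,\dots$ of an
integer lattice whose Gram--Schmidt vectors $u_l^*$ satisfy
\begin{equation}\label{eq:lll}
\|u_j\|\le2^{(l-1)/2}\|u_l^*\|\qquad\text{for all }j\le l .
\end{equation}
Given a set $D$ and a row $i\notin D$, reduce $\mathcal L(D\cup\{i\})$ in this way. Let $l$
be the last index with $\|u_l^*\|\le\Lambda$, or $l=0$ if there is none. We say that $D$
\emph{explains} $i$ if one of $u_1,\dots,u_l$ has $c_i\ne0$.

\paragraph{Parameters.}
Put
\[
g=\lceil\sqrt{H_0}\,\rceil,\quad m=2(d+1)+g,\quad Q=m2^g,\quad\Lambda=2mQ,\quad
\Gamma=\sqrt m\,2^{m/2}\Lambda .
\]
Upper bounds for $d$ and $H_0$ may be used in their place throughout. Let $k$ be the least
positive integer with $\psi_m(k)\le\alpha$. The Chernoff bound gives
$k\le\lceil(2m+8\ln(1/\alpha))/(1-M)\rceil$.

\begin{algorithm}[ht]
\caption{Lattice test for a buried near-label.}\label{alg}
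\begin{algorithmic}[1]
\Require file $t[1{:}n]$, outcomes $y[1{:}n]$, parameters $m,\Lambda,k$
\State $D\gets\emptyset$; \ $\mathrm{count}\gets0$
\For{$i=1,\dots,n$}
 \If{$D$ does not explain $i$}
  \State \textbf{if} $y_i=1$ \textbf{then} $\mathrm{count}\gets\mathrm{count}+1$
         \textbf{else} $D\gets D\cup\{i\}$
  \State \textbf{if} $\mathrm{count}=k$ \textbf{then return} \textsc{leaky}
  \State \textbf{if} $|D|=m$ \textbf{then return} \textsc{no certificate}
 \EndIf
\EndFor
\State \Return \textsc{no certificate}
\end{algorithmic}
\end{algorithm}

\section{Results}\label{sec:results}

\subsection{Level and power of the lattice test}

\begin{theorem}[Polynomial-time certification]\label{thm:lll}
Algorithm~\ref{alg} runs in time polynomial in $H_0$ and the length of the file, and has
the following properties.
\begin{enumerate}
\item[(a)] It is valid at level $\alpha$.
\item[(b)] For every $\beta\in\R^d$ there is a set $\mathcal E_b(\beta)\subset\R$ of
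Lebesgue measure at most
\[
4\,\Gamma^{d+2}\,2^{H_0-b}=2^{H_0-b+O(d^2+d\sqrt{H_0})}
\]
with the following property. If \eqref{eq:model} holds with
$\gamma\notin\mathcal E_b(\beta)$, the test returns \textsc{leaky} on every data set that
has at least $k$ flagged rows, the first $k$ of which are cases.
\item[(c)] In the setting of Theorem~\ref{thm:path}, for all but finitely many
$\lambda\in(0,\bar\lambda]$, either $\hat\gamma(\lambda)=0$ or
$\hat\gamma(\lambda)\notin\mathcal E_b(\hat\beta(\lambda))$ for all sufficiently large $b$.
\end{enumerate}
\end{theorem}

Part (b) places no condition on the records or on the legitimate coefficients. If $\gamma$
has density at most $1/\tau$ given $\beta$, then $\log_2(1/(\tau\delta))$ bits beyond
$H_0+O(d^2+d\sqrt{H_0})$ reduce the probability of the exceptional set to $\delta$.

\subsection{The precision is optimal to first order}

\begin{corollary}[Optimal precision]\label{cor:optimal}
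In Example~\ref{ex} let $d\to\infty$ with $d=o(\log B)$. Take $n=\lceil d\log_2B\rceil$,
let $\tau$ be the largest power of two not exceeding $1/(nd^2B)$, and let $\gamma$ be
uniform on $[1,2]$. Fix $M\in[1/5,1)$ and $\alpha,\epsilon\in(0,1)$. If
$b\ge(1+\epsilon)H_0$, Algorithm~\ref{alg} has power tending to one. If
$b\le(1-\epsilon)H_0$, every valid test has power at most $\alpha+o(1)$.
\end{corollary}

For finely recorded features, then, the middle regime of Table~\ref{tab} vanishes to first
order. For binary features the test uses $O(d^2)$ bits. By Proposition~\ref{prop:hard}, a
polynomial-time test with the guarantees (a) and (b) at $H_0^{2-\epsilon}$ bits would
refute the pseudorandomness of subset sum at a subquadratic length.

\section{Discussion}

\paragraph{Relation to the impossibility theorem of Jacobs.}
Our results are consistent with \cite[Proposition~1]{jacobs}, which assumes exact
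calibration. A shrunken and rescaled model may look calibrated on any plot. Its flagged
rows nevertheless take score values that no control can take, so it is not calibrated at
the resolution of its own digits. Theorem~\ref{thm:noise} identifies the precisions at
which this fine structure can be ignored.

\paragraph{Other priors.}
The proofs of Theorem~\ref{thm:noise} and Proposition~\ref{prop:decode} use only that a
randomized function of a legitimate array is legitimate. They therefore hold for any
family of honest worlds, including the family defined by a ceiling on concordance.

\paragraph{Several models on one cohort.}
Bits add across models. Suppose that $J$ independently jittered models score the same
records, and that the null hypothesis is that the $J$ files are jointly legitimate.
Decoding by the largest of the $J$ discrepancies proves Proposition~\ref{prop:decode} with
exponent $-J(d+2)$ and last term $n2^h(8\cdot2^{-b}/\tau)^J$. A registry of models can thus
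pass the threshold when no single file does.

\section{Limitations}

The results are theoretical, and we report no experiments. A double-precision number
carries about fifty bits. The 53-biomarker model of \cite{jacobs} presumably has far more
entropy per record, so we do not claim that its masked spike can be recovered from one
such file. The constants in Theorem~\ref{thm:lll}(b) exceed double precision even for small
models. Smaller values of $m$ and $\Lambda$ keep the level guarantee but not the proved
power. For the unperturbed penalized estimator we prove that finitely many bits suffice,
without an explicit bound. The power guarantees do not cover added noise or nonlinear
recalibration, such as isotonic regression. Out-of-fold predictions must be tested one
fold at a time, because the pooled file depends on the outcomes. Finally,
Proposition~\ref{prop:hard} rests on a cryptographic assumption. The other results are
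unconditional.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Let the \emph{padded} file be the $a$-bit file with $b-a$ fair bits appended to each entry.
Padding preserves legitimacy. A valid test on $b$-bit files, applied after padding, is
therefore a valid test on $a$-bit files. Given $\theta$ the rows are i.i.d. It suffices to
bound the expected total variation distance between one true row and one padded row,
outcome included, and to multiply by $n$.

Records with $\imath(w)<h$ contribute at most their total mass. For the others and
$e\in\{0,1\}$, put $p_e(w)=\Prob(w_1=w,\,y_1=e)\le2^{-h}$. For $c\in\{a,b\}$, let $f_{e,c}$
be the histogram density of the measure $\sum_wp_e(w)\delta_{s(w)}$ on the dyadic cells of
width $2^{-c}$. Since $f_{e,a}$ is an orthogonal projection of $f_{e,b}$,
\[
\|f_{e,b}-f_{e,a}\|_2^2=\|f_{e,b}\|_2^2-\|f_{e,a}\|_2^2 .
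\]
The noise in the intercept is a sum of two independent uniform variables on intervals of
length $\tau$, so it is uniform modulo $2^{-c}$. Given the other coefficients, two scores
that differ by $\Delta=s(w)-s(w')$ therefore share a cell with probability
$(1-2^c|\Delta|)_+$. Hence
\[
\E\|f_{e,c}\|_2^2=\sum_{w,w'}p_e(w)p_e(w')\;2^c\,\E(1-2^c|\Delta|)_+ .
\]
If $w\ne w'$, then $\Delta$ is a nonzero integer multiple of one noise variable plus an
independent term. Its density $p_\Delta$ is thus $\tau^{-2}$-Lipschitz, which gives
\[
\big|2^c\,\E(1-2^c|\Delta|)_+-p_\Delta(0)\big|\le2^{-c}\tau^{-2}/3 .
\]
The term $p_\Delta(0)$ cancels between $c=a$ and $c=b$. The diagonal contributes at most
$2^b\sum_{e,w}p_e(w)^2\le2^{b-h}$. Therefore
\[
\sum_e\E\|f_{e,b}-f_{e,a}\|_2^2\le2^{b-h}+2^{-a}\tau^{-2}.
\]
The densities are supported on $[-R,R)\times\{0,1\}$, which has measure $4R$. By
Cauchy--Schwarz and Jensen's inequality,
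$\frac12\sum_e\E\|f_{e,b}-f_{e,a}\|_1\le\sqrt{R(2^{b-h}+2^{-a}\tau^{-2})}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:invisible}]
Write $\beta_0+\sum_{j<d}\beta_jx_j=\tau N+\phi$, with $\phi\in[0,\tau)$ and an integer
$0\le N<dB$. Then $s=\phi+\tau(x_d+N)+\gamma z$. We change the law of one row in two steps
and show that the result is honest.

\emph{Step 1: remove $N$.} Given $\theta$, $y$ and $x_1,\dots,x_{d-1}$, the laws of
$(x_d+N,z)$ and $(x_d,z)$ differ in total variation by at most $2N/L\le dB\tau/2$. At this
cost we replace $s$ by $s'=\phi+\tau x_d+\gamma z$. Given $\theta$, the variable $\phi$ is
independent of $(x_d,y)$.

\emph{Step 2: make $\phi$ uniform.} The number $q=2^b\tau$ is an integer, and
$\lfloor2^bs'\rfloor=qx_d+\lfloor2^b(\phi+\gamma z)\rfloor$. This depends on $\phi$ only
through its cell in a partition of $[0,\tau)$ into at most $2q$ intervals, determined by
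$\gamma$. Over the random coefficients, the values of $\phi$ at the $B^{d-1}$ points
$(x_1,\dots,x_{d-1})$ are uniform and pairwise independent. Indeed, the difference of two
such values is uniform modulo $\tau$, and $\beta_0$ adds an independent uniform shift. The
conditional probability of a cell $I$ given $\theta$ therefore has mean $|I|/\tau$ and
variance at most $B^{1-d}|I|/\tau$. By Cauchy--Schwarz, replacing $\phi$ by a uniform
variable costs an expected total variation of at most
\[
\tfrac12\sqrt{2qB^{1-d}}=2^{(b+1-H_0)/2},
\]
where we used $2^{H_0}=4B^{d-1}/\tau$.

\emph{Step 3: the new law is honest.} Now $\phi+\tau x_d$ is uniform on $[0,4)$ and
independent of $y$, and cases below $2$ are moved up by $\gamma\le2$. On $[0,4)$ the
controls have subprobability density $9/40$. The cases have density at most $2/40$ there
and no mass elsewhere. The risk given $s'$ is thus at most $2/11<M$. Taking $G$ to be the
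list of these scores gives an honest world, in which the test rejects with probability at
most $\alpha$. Adding the two costs over $n$ rows completes the proof.
\end{proof}

The next lemma is the negative binomial argument of Karger, Klein and Tarjan \cite{kkt}.

\begin{lemma}[Sequential reading]\label{lem:seq}
In an honest world, let a procedure read distinct outcomes one at a time, choosing each row
from a legitimate array and the outcomes already read. Given the array, the probability
that it reads $k$ cases while having read fewer than $r$ controls is at most $\psi_r(k)$.
\end{lemma}

\begin{proof}
Condition on $G$ and the array. Write $y_i=\mathbf 1\{U_i\le\mu_i\}$, with $\mu_i\le M$ and
independent uniform variables $U_i$. The $U_i$ of the rows read, followed by fresh uniform
variables if the procedure stops, form an i.i.d.\ sequence. On the event in question, at
least $k$ of its first $k+r-1$ terms are at most $M$.
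\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:null}]
Scan the rows in order, and read $y_i$ exactly when $(1,s_i)$ is outside the span of the
controls read so far. Every row counted by $K$ is read and is a case. Each control that is
read raises the dimension of the span, so nothing is read after an $r$th control.
Lemma~\ref{lem:seq} gives the bound.

For equality, take $n=k+r-1$, all risks equal to $M$, and $s_i=\sum_{j=1}^{r-1}\beta_ji^j$
with rationally independent $\beta_j$. By the Vandermonde determinant, any $r$ of the
vectors $(1,s_i)$ form a basis of their span. So $K\ge k$ exactly when there are at most
$r-1$ controls, and this has probability $\psi_r(k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
Write $\ell=\ell_0+\ell_1$, where $\ell_0(\beta_0,\beta)\ge0$ is the loss of the unflagged
rows and
\[
\ell_1(\theta)=\sum_{i:\,z_i=1}\log\big(1+e^{-\beta_0-\beta\cdot x_i-\gamma}\big).
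\]
A finite convex function with a unique minimizer is coercive, so $\ell_0$ is coercive.
Uniqueness also forces the unflagged design to have full column rank. As there is a flagged
row, the whole design has full column rank, and $\nabla^2\ell$ is positive definite
everywhere. The penalty is coercive in $\gamma$, so $\hat\theta(\lambda)$ exists and is
unique. Comparison with the objective at $\theta=0$ shows that $\hat\theta(\lambda)$ is
bounded when $\lambda$ is bounded away from zero.

Fix a sign pattern $\varepsilon\in\{-1,0,1\}^{d+2}$ whose $\gamma$-entry is nonzero. Let
$V$ be the subspace of vectors that vanish where $\varepsilon$ does. On all of $V$, define
the analytic and strictly convex function
\[
F_\lambda=\ell+\lambda\Omega,\qquad
\Omega(\theta)=\sum_j(\kappa_j\varepsilon_j\theta_j+\nu_j\theta_j^2).
\]
Whenever $\hat\theta(\lambda)$ has pattern $\varepsilon$, it is a stationary point of
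$F_\lambda$ on $V$. Let $I$ be the set of $\lambda>0$ for which $F_\lambda$ has a
stationary point. That point, $\tilde\theta(\lambda)$, is the unique minimizer. We may
assume that $I$ is nonempty. By the analytic implicit function theorem, $I$ is open and
$\tilde\theta$ is analytic on $I$.

\emph{Step 1: $I$ is an interval with left endpoint $0$.} Let $\lambda_1\in I$ and
$\lambda=t\lambda_1$ with $0<t<1$. Then
\begin{equation}\label{eq:convex}
F_\lambda=tF_{\lambda_1}+(1-t)\ell .
\end{equation}
Since $F_{\lambda_1}$ is coercive and $\ell\ge0$, the function $F_\lambda$ is coercive.
Hence $\lambda\in I$.

\emph{Step 2: only the flag diverges as $\lambda\to0$.} By \eqref{eq:convex}, for each
fixed $\theta\in V$,
\[
t\min_VF_{\lambda_1}+(1-t)\,\ell(\tilde\theta(\lambda))
\le F_\lambda(\tilde\theta(\lambda))\le\ell(\theta)+\lambda\Omega(\theta).
\]
Thus $\limsup_{\lambda\to0}\ell(\tilde\theta(\lambda))\le\inf_V\ell$. Moreover
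$\inf_V\ell=\min_V\ell_0$, because $\ell_1\to0$ as $\gamma\to\infty$. It follows that
$\ell_0(\tilde\theta(\lambda))$ stays bounded and $\ell_1(\tilde\theta(\lambda))\to0$. The
first fact bounds $(\tilde\beta_0,\tilde\beta)$. The second then forces
$\tilde\gamma(\lambda)\to\infty$.

\emph{Step 3: part (a).} The function $\tilde\gamma-v\cdot\tilde\beta$ is analytic on the
interval $I$ and tends to infinity at $0$. Its zeros therefore have no accumulation point
in $I\cup\{0\}$. Suppose that infinitely many $\lambda\in(0,\bar\lambda]$ satisfied the
equation in (a) with pattern $\varepsilon$. They would accumulate at some $\lambda_*>0$.
The corresponding solutions are bounded, and any limit point of them is stationary for
$F_{\lambda_*}$. So $\lambda_*\in I$, a contradiction. There are finitely many patterns,
and (a) follows.

\emph{Step 4: part (b).} Apply (a) to all $v\in\Q^d$ and all integers $\bar\lambda$. Outside
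a countable set of penalties, $\hat\gamma$ is either zero or outside the rational span of
$\hat\beta_1,\dots,\hat\beta_d$. Consider the second case. Controls are unflagged. If a
flagged row $i$ satisfied $(1,s_i)=\sum_jc_j(1,s_j)$ over controls $j$, with $c_j\in\Q$, we
would have $\hat\gamma=\hat\beta\cdot(\sum_jc_jx_j-x_i)$. This is excluded, so $K$ counts
row $i$.
\end{proof}

\begin{proof}[Proof of the bound in Remark~\ref{rem:exact}]
The hypotheses give $K(y)=k$. Reveal $y^*$ on the $N$ sets in turn. Let $\delta_j$ be the
codimension, within the span of the unflagged rows, of the span of the $y^*$-controls in
the first $j$ sets. The next set contains $\delta_j$ rows that are independent modulo this
span, and each is a $y^*$-control with probability $1-M$. So
$\E\delta_{j+1}\le M\,\E\delta_j$, and $\Prob(\delta_N>0)\le rM^N$. If $\delta_N=0$, only
flagged rows can be counted. Then $K(y^*)\ge k$ requires all $k$ of them to be cases, which
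has probability $M^k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decode}]
In both models, for $w\ne w'$ and $\eta>0$,
\begin{equation}\label{eq:anti}
\Prob\{|s(w)-s(w')|\le\eta\}\le2\eta/\tau .
\end{equation}
Indeed, the difference has density at most $1/\tau$, with one exception. In
Example~\ref{ex} the two records may differ only in $x_d$, and then the difference is at
least $\tau$ in absolute value.

Each coefficient is a score or a difference of two scores, so it lies in $[-2R,2R]$. Let
$\Theta$ be the grid of mesh $2^{-b}/W$ in $[-2R,2R]^{d+2}$, which has
$(4RW2^b+1)^{d+2}$ points. Let $T=\{w:\imath(w)\le h\}$, so that $|T|\le2^h$. If $T$ is
empty there is nothing to prove. For each $\theta'\in\Theta$, decode row $i$ as a record
$w\in T$ that minimizes the discrepancy $|\theta'\cdot(1,w)-2^{-b}t_i|$. Apply a valid
table test of level $\alpha/|\Theta|$ to each decoded table, and reject if any of these
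tests rejects. Each decoded table is a function of the file, so the combined test is valid
at level $\alpha$.

Some $\theta'\in\Theta$ satisfies $|\theta'\cdot(1,w)-s(w)|\le2^{-b}$ for all $w$. Under
this $\theta'$ the true record $w_i$ has discrepancy at most $2\cdot2^{-b}$. If $w_i\in T$
and another record $w'$ is chosen, then $|s(w')-s(w_i)|\le4\cdot2^{-b}$. By
\eqref{eq:anti} and a union bound, this decoded table differs from the true table with
probability at most $n\Prob\{\imath(w_1)>h\}+8n2^{h-b}/\tau$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Take $a=\lceil2\log_2(nRH/\tau)\rceil$. For the first bound, use monotonicity if $b<a$, and
otherwise use Theorem~\ref{thm:noise} with $h=(1-\epsilon/2)H$. For the second, keep only
$\lceil(1+\epsilon)H\rceil$ bits and use Proposition~\ref{prop:decode} with
$h=(1+\epsilon/2)H$. The bound $|s|<R$ holds for all values of the noise, so $W\le R/\tau$
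and the grid has $2^{O(dH)}$ points. For the last claim, use the table test that rejects
when the first $k$ flagged rows have case rate above $(M+M')/2$. By Hoeffding's inequality
both of its error probabilities are at most $e^{-k(M'-M)^2/2}$, so some $k=O(dH)$ suffices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We keep Steps 1 and 3 of the proof of Proposition~\ref{prop:invisible} and replace Step 2.
For $1\le j<d$, write $\beta_j=\tau2^{-b}(\omega_j+U_j)$, with $\omega_j$ a uniform residue
modulo $2^b$ and $U_j\in[0,1)$. Put $\sigma_i=\sum_{j<d}\omega_jx_{ij}\bmod2^b$. Modulo
$\tau$, the variable $\phi_i$ exceeds $\beta_0+\tau2^{-b}\sigma_i$ by less than
$d\tau2^{-b}$. Since $\beta_0$ is uniform and there are at most $2q$ cells, dropping this
excess changes the cell with probability at most $2qd2^{-b}=2d\tau$.

After this change, the file and the outcomes can be generated in polynomial time from
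$\sigma_1,\dots,\sigma_n$, with negligible error from sampling $\beta_0$ and $\gamma$ to
finitely many bits. A distinguisher that is given the weights and one challenge residue can
itself generate further subset sums and further uniform residues. So the $\sigma_i$ may be
replaced, one at a time, by independent uniform residues, with negligible total effect on
the rejection probability. Finally, add to each $\phi_i$, modulo $\tau$, an independent
uniform variable on $[0,\tau2^{-b})$. This changes each cell with probability at most
$2\tau$ and makes the $\phi_i$ independent and uniform. The statistical errors total
$O(nd\tau)=o(1)$, and Step 3 applies for each $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lll}]
The algorithm performs at most $n$ lattice reductions, each of rank less than $m$, and
$\Lambda$ has $O(g+\log m)$ bits. This gives the running time. The algorithm reads an
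outcome only after choosing the row from the file and the outcomes read earlier. So (a)
follows from Lemma~\ref{lem:seq} with $r=m$.

For (b), consider $\mathcal L(D\cup\{i\})$ with $|D|<m$. If the last basis vector used by a
lattice vector is $u_j$, that vector has norm at least $\|u_j^*\|$. Hence every lattice
vector of norm at most $\Lambda$ is a combination of $u_1,\dots,u_l$. By \eqref{eq:lll},
each of $u_1,\dots,u_l$ has norm at most $2^{m/2}\Lambda$. We obtain two facts.
\begin{enumerate}
\item[(F1)] If some lattice vector of norm at most $\Lambda$ has $c_i\ne0$, then $D$
explains $i$.
\item[(F2)] If $D$ explains $i$, then some lattice vector has $c_i\ge1$,
$\|c\|_1\le\Gamma$ and $|\sum_jc_jt_j|\le\Gamma$.
\end{enumerate}

\emph{Step 1: unflagged rows cannot fill $D$.} This is the pigeonhole argument of Siegel's
lemma. Suppose that $D$ came to consist of $m$ unflagged rows. On $\{0,\dots,Q\}^D$, the map
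$c\mapsto(\sum_jc_j,\sum_jc_jx_j)$ takes at most $(m(Q+1))^{d+1}2^{H_0}$ values. This is
less than $(Q+1)^m$, because
\[
(Q+1)^{m-d-1}>Q^{d+1+g}\ge m^{d+1}2^{g^2}\ge m^{d+1}2^{H_0}.
\]
Subtracting two vectors with the same image gives $c\ne0$ with $\|c\|_\infty\le Q$,
$\sum_jc_j=0$ and $\sum_jc_jx_j=0$. Then $\sum_jc_js_j=0$, so $|\sum_jc_jt_j|\le mQ$. The
corresponding lattice vector has norm at most $\sqrt{mQ^2+m^2Q^2}\le\Lambda$. By (F1), the
last row in the support of $c$ was explained when it arrived. It could not have entered
$D$, a contradiction.

\emph{Step 2: unflagged rows do not explain a flagged row.} Let $\mathcal E_b(\beta)$ be the
set of $\gamma$ for which
\[
|e\gamma+v\cdot\beta|\le2\Gamma2^{-b}
\]
for some integer $1\le e\le\Gamma$ and some $v\in\Z^d$ with $|v_j|\le\Gamma(B_j-1)/2$ for
all $j$. There are at most $\Gamma^{d+1}2^{H_0}$ such pairs $(e,v)$. Each contributes an
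interval of length at most $4\Gamma2^{-b}$. This proves the bound on the measure, and
$\log\Gamma=O(d+\sqrt{H_0})$ gives its second form.

Suppose that a set $D$ of unflagged rows explains a flagged row $i$, and take $c$ from (F2).
Then
\[
\sum_jc_js_j=c_i\gamma+v\cdot\beta,\qquad v=\sum_jc_jx_j .
\]
The left side is at most $2^{-b}(\Gamma+\|c\|_1)\le2\Gamma2^{-b}$ in absolute value. Since
$\sum_jc_j=0$, the positive and negative entries of $c$ each have total size at most
$\Gamma/2$, so $v$ lies in the stated range. Hence $\gamma\in\mathcal E_b(\beta)$.

\emph{Step 3: conclusion.} Let $\gamma\notin\mathcal E_b(\beta)$. Up to the $k$th flagged
row, all controls are unflagged, so $D$ contains only unflagged rows. By Step 1 the
algorithm does not stop with $|D|=m$. By Step 2 each flagged row is read and raises the
count. The algorithm therefore returns \textsc{leaky} no later than the $k$th flagged row.

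For (c), the finite list of pairs $(e,v)$ does not depend on $b$. Apply
Theorem~\ref{thm:path}(a) to each vector $-v/e$. For all but finitely many
$\lambda\in(0,\bar\lambda]$ with $\hat\gamma\ne0$, each of the numbers
$e\hat\gamma+v\cdot\hat\beta$ is nonzero. Their absolute values exceed $2\Gamma2^{-b}$ once
$b$ is large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:optimal}]
Here $H_0\sim d\log_2B\sim n$ and $d^2=o(H_0)$. For $b\ge(1+\epsilon)H_0$, the measure of
$\mathcal E_b(\beta)$ tends to zero uniformly in $\beta$. Also $k=O(d+\sqrt{H_0})=o(n)$,
while each row is flagged with probability $1/20$. Theorem~\ref{thm:lll}(b) gives the first
claim. For the second, it suffices by monotonicity to take
$b=\lfloor(1-\epsilon)H_0\rfloor$. Then $2^{-b}\le\tau$ for large $d$, and
$ndB\tau\le1/d$. Proposition~\ref{prop:invisible} bounds the power by $\alpha+o(1)$.
\end{proof}

\end{document}
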